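# Exposed peaks: the limits of hybrid expansion–contraction on Gaussian linear systems

Claude

*Autonomous unpublished manuscript*

The hybrid expansion–contraction (HEC) method for approximating the $H_\infty$ norm is only guaranteed to reach a stationary point of the frequency response, yet it usually reaches a good one. We ask which peaks it can reach. We answer for discrete-time systems without feedthrough whose impulse response is complex Gaussian with memory $T\to\infty$, a class that includes random finite impulse response filters and suitably damped large Ginibre systems. With $p$ inputs and $m$ outputs fixed, and with probability tending to one, the frequency response has at least a constant multiple of $T$ peaks of bounded height, while the number of peaks that are fixed points of HEC is asymptotic to an explicit multiple of $(\log T)^{m+p-3/2}$. One contraction, in any direction, already has relative error $O(\log\log T/\log T)$, and we find the sharp constant. When $m$ and $p$ grow arbitrarily with $T$, every limit is still within a factor $3+o(1)$ of the norm, under the usual assumption on the expansion phase.

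*Keywords:* complex stability radius; spectral value sets; Gaussian analytic functions; average-case analysis.

## 1. Introduction

Let a discrete-time linear system be given by

$$x_{k+1}=Ax_k+Bw_k,\qquad z_k=Cx_k, \tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ is Schur stable, $B\in\mathbb C^{n\times p}$ and $C\in\mathbb C^{m\times n}$. Its transfer function is $G(\lambda)=C(\lambda I-A)^{-1}B$. The $H_\infty$ norm $\|G\|_\infty=\max_\theta\|G(e^{i\theta})\|$ is the reciprocal of the complex stability radius $\varepsilon_\star$.

The HEC method of Mitchell & Overton (2016), which builds on Guglielmi *et al.* (2013), approximates $\varepsilon_\star$ using extremal eigenvalues of rank-one perturbations of $A$. Its convergence theory, including the extensions by Guglielmi *et al.* (2017) and Mitchell & Van Dooren (2023), gives stationarity and a local rate, but no bound on the gap to the global optimum. In the reported experiments that gap is usually small.

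In this paper we ask which local maximizers HEC can converge to. A contraction places the *outermost* eigenvalue on the unit circle, and this is a global condition. We call a peak that satisfies it *exposed*. Exposed peaks can be arbitrarily low in the worst case. For the Gaussian systems with memory $T$ defined in Section 3, however, exposure excludes almost every peak. With $m,p$ fixed, we prove that the following hold with probability tending to one.

- Every contraction problem has exactly one solution.
- Only a number of order $(\log T)^{m+p-3/2}$ of the peaks are exposed. A scalar random filter with $T$ taps has $(1+o(1))\sqrt{(4\pi/3)\log T}$ of them, among at least $cT$ peaks.
- The largest relative error of a contraction, and also of a fixed point of HEC, is
$$\Big(\frac{2(m+p)-3}{4}+o(1)\Big)\frac{\log\log T}{\log T}.$$

Thus, just beyond the stability radius, *every* rank-one perturbation is destabilizing. We also prove a factor $3+o(1)$ guarantee for the limits of HEC when $m$ and $p$ grow. These statements concern accuracy, not the cost of the eigenvalue computations.

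Several ingredients have a history. The maximum of a random polynomial was studied by Salem & Zygmund (1954) and Halász (1973). The Gumbel law and the parabolic shape of high Gaussian excursions are classical (Leadbetter *et al.*, 1983), and we claim no novelty for the scalar case of (5.2) below. Tao (2013, Theorem 1.11) described the outliers of certain rank-one perturbations of random matrices as zeros of a Gaussian series; see also Forrester & Ipsen (2019). The closest work on the *range* of such a series is that of Nishry & Paquette (2024), who address a question of Kahane (1985) by showing that unbounded Gaussian Taylor series with regular variances cover the plane. Here the range is bounded, and we determine its inner radius and count the peaks on its boundary. The count resembles the vertex count of a Gaussian polytope (Rényi & Sulanke, 1963), and we borrow the picture of a union of paraboloids from that subject (Calka & Yukich, 2015), although our ranges are not convex hulls. The iterated logarithm in (5.3) is of the kind familiar from random coverings (Janson, 1986).

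Section 2 defines exposed peaks, and Section 3 introduces the random model. Section 4 treats arbitrary $m$ and $p$. In Section 5 we prove the sharp results from a key lemma, which is established in Section 6. Section 7 shows that large Ginibre systems belong to the model.

## 2. Exposed peaks and their relationship to HEC

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm and $\rho(\cdot)$ for the spectral radius. For unit vectors $u\in\mathbb C^p$ and $v\in\mathbb C^m$, let

$$g_{uv}(\varepsilon)=\rho(A+\varepsilon Buv^*C)-1 .$$

The characteristic polynomial of the perturbed matrix is $\det(\lambda I-A)\,(1-\varepsilon v^*G(\lambda)u)$. Hence $g_{uv}(\varepsilon)\geqslant0$ if and only if $v^*Gu$ takes the value $1/\varepsilon$ in $|\lambda|\geqslant1$, and $g_{uv}(\varepsilon)>0$ if and only if it does so in $|\lambda|>1$.

ALGORITHM HEC (Mitchell & Overton, 2016). Given $\varepsilon_0,u_0,v_0$ with $g_{u_0v_0}(\varepsilon_0)>0$, repeat for $k=0,1,\dots$:

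1. *Contraction:* let $\varepsilon_{k+1}\in(0,\varepsilon_k]$ be any root of $g_{u_kv_k}$.
2. *Expansion:* with $\varepsilon_{k+1}$ fixed, push the outermost eigenvalue outward by changing the vectors, obtaining $u_{k+1},v_{k+1},\lambda_{k+1}$.

Whenever we discuss limits of HEC we make the following assumption. It follows from Assumption 3.2 of that paper and the monotonicity of its expansion routine, and it does not require the expansion to be globally optimal.

ASSUMPTION 2.1 An expansion at level $\varepsilon$ returns $u,v,\lambda$ with

$$|\lambda|=1+g_{uv}(\varepsilon)\geqslant1,\qquad v^*G(\lambda)u=\|G(\lambda)\|=\varepsilon^{-1},\qquad -\lambda v^*G'(\lambda)u>0. \tag{2.1}$$

A solution of (2.1) with $|\lambda|=1$ is a *fixed point* of HEC. A *limit* of HEC is a cluster point of $(\varepsilon_k,u_k,v_k,\lambda_k)$.

DEFINITION 2.2 A *peak* is a local maximizer $\theta$ of $\|G(e^{i\theta})\|$, and its *height* is $R=\|G(e^{i\theta})\|$. It is *exposed* if $g_{uv}(1/R)=0$ for some $u,v$ with $v^*G(e^{i\theta})u=R$. We also set

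$$\varepsilon_\sharp=\sup\{\varepsilon: g_{uv}(\varepsilon)\leqslant0\text{ for some unit }u,v\}.$$

KEY OBSERVATION 2.3 Every contraction returns a value in $[\varepsilon_\star,\varepsilon_\sharp]$, whichever direction and root are used.

The next lemma is the part of Mitchell & Overton (2016, Theorem 4.3) that we need.

LEMMA 2.4 Every limit $(\tilde\varepsilon,\tilde u,\tilde v,\tilde\lambda)$ satisfies $g_{\tilde u\tilde v}(\tilde\varepsilon)=0$, $|\tilde\lambda|=1$ and $\tilde v^*G(\tilde\lambda)\tilde u=\|G(\tilde\lambda)\|=\tilde\varepsilon^{-1}$. If this singular value is simple, then $\arg\tilde\lambda$ is a stationary point of $\|G(e^{i\theta})\|$.

*Proof.* Since $\varepsilon_k$ decreases to $\tilde\varepsilon\geqslant\varepsilon_\star$, we may pass to the limit in $g_{u_kv_k}(\varepsilon_{k+1})=0$ and in (2.1). The derivative with respect to $\theta$ is $\operatorname{Re}(i\tilde\lambda\tilde v^*G'(\tilde\lambda)\tilde u)=0$. □

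REMARK 2.5 Exposure alone guarantees nothing. If $G(\lambda)=\operatorname{diag}\big((\lambda-\tfrac12)^{-1},\,h(\lambda-1)\lambda^{-2}\big)$ with $h>1$, then $\theta=0$ is an exposed peak of height 2, while $\|G\|_\infty=2h$.

## 3. Gaussian systems

### 3.1 *The model*

Fix a nonincreasing function $\phi:(0,\infty)\to[0,\infty)$, not identically zero, with $e^x\phi(x)$ bounded. For a large integer $T$, let $a_k\geqslant0$ be proportional to $\phi(k/T)$, with $\sum_{k\geqslant1}a_k^2=1$. Then $a_k=O(T^{-1/2}e^{-k/T})$. Let $Z_1,Z_2,\dots$ be independent $m\times p$ matrices of independent standard complex Gaussians, and put

$$G_0(\lambda)=\sum_{k\geqslant1}a_kZ_k\lambda^{-k}.$$

We write w.h.p. for 'with probability tending to one as $T\to\infty$', and $o_{\mathbb P}(1)$ for a quantity tending to zero in probability. The letters $c,c'$ denote positive constants that may change from line to line.

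DEFINITION 3.1 A sequence of random systems (1.1) is *Gaussian with memory $T$* if it can be coupled with $G_0$ so that, w.h.p., $\rho(A)<e^{-1/(2T)}$ and $\|G(\lambda)-G_0(\lambda)\|\leqslant T^{-1}$ for all $|\lambda|\geqslant e^{-1/(2T)}$.

The *random filter* $G=T^{-1/2}\sum_{k\leqslant T}Z_k\lambda^{-k}$, realized with nilpotent $A$, is an example for any $m,p$. Section 7 gives an example with a dense random $A$. Throughout, let

$$L=\log T,\quad \ell=L^{1/10},\quad \chi=\mathbb E\|Z_1\|\asymp\sqrt{m+p},$$
$$\mu=\sum a_k^2\,k/T,\qquad \beta=\sum a_k^2\,(k/T-\mu)^2 .$$

The numbers $\mu$ and $\beta$ converge to the mean and variance of the density proportional to $\phi^2$. For the random filter the limits are $1/2$ and $1/12$.

### 3.2 *Basic estimates*

Set $F(s)=G(e^{s/T})$ and $F_0(s)=G_0(e^{s/T})$. Instability now corresponds to $\operatorname{Re}s>0$, and frequencies $t$ lie on the circle $\mathbb T=\mathbb R/2\pi T\mathbb Z$. The entries of $F_0$ are independent, each with covariance $K(s+\bar s')$, where

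$$K(s)=\sum a_k^2e^{-ks/T}.$$

On $\operatorname{Re}s>-2$, $K$ converges locally uniformly to the Laplace transform $K_\infty$ of the density just mentioned. Summation by parts gives $|K(i\tau)|\leqslant c'/|\tau|$ for $0<|\tau|\leqslant\pi T$. Together with Taylor's theorem and $|K_\infty(i\tau)|<1$ for $\tau\neq0$, this yields

$$|K(i\tau)|\leqslant1-c\min(1,\tau^2)\quad(|\tau|\leqslant\pi T),\qquad \log K(i\tau)=-i\mu\tau-\tfrac12\beta\tau^2+O(|\tau|^3)\quad(\tau\to0). \tag{3.1}$$

We use Gaussian concentration in the following form (Ledoux, 2001). A $\sigma$-Lipschitz function of standard complex Gaussians exceeds its mean by $\sigma x$ with probability at most $e^{-x^2}$, and likewise from below.

LEMMA 3.2 Let $H$ be an analytic $m\times p$ matrix function whose entries are independent, identically distributed, centred complex Gaussian processes of variance at most $\sigma^2$ on $|s-s_0|\leqslant1/4$. Then $\|H\|\leqslant3\sigma(\chi+x)$ on $|s-s_0|\leqslant1/8$, except with probability $e^{-x^2}$.

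*Proof.* By subharmonicity, the maximum on the smaller disc is at most three times the average of $\|H\|$ over the larger circle. This average is $\sigma$-Lipschitz and has mean at most $\sigma\chi$. □

Apply the lemma to $O(T)$ discs centred on $\operatorname{Re}s=-1/2$. By the maximum principle and Cauchy's estimate, with probability $1-O(T^{-1})$,

$$\|F_0(s)\|+\|F_0'(s)\|=O(\chi+\sqrt L)\qquad(\operatorname{Re}s\geqslant-1/2). \tag{3.2}$$

To obtain independence, write $Z_k=(2\pi T)^{-1/2}\int_{\mathbb T}e^{ikx/T}\,dW(x)$ for a complex matrix white noise $W$. Let $a(z)=\sum a_kz^k$, and for an arc $I\subset\mathbb T$ define

$$F_I(s)=(2\pi T)^{-1/2}\int_I a\big(e^{(ix-s)/T}\big)\,dW(x).$$

Then $F_{\mathbb T}=F_0$, and disjoint arcs give independent functions. Since $a_k$ is nonincreasing, summation by parts gives $|(1-z)a(z)|=O(T^{-1/2})$ for $|z|\leqslant e^{3/(4T)}$. Hence each entry satisfies

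$$\operatorname{Var}\big(F_0(s)-F_I(s)\big)=O\big(1/\operatorname{dist}(\operatorname{Im}s,\mathbb T\setminus I)\big)\qquad(\operatorname{Re}s\geqslant-3/4). \tag{3.3}$$

Finally, let $\Omega=\{s:\operatorname{Re}s\geqslant-1/2,\ |s|\leqslant L\}$. It is covered by $O(L^2)$ discs of radius $1/8$ centred in $\Omega$.

## 4. A guarantee for any number of inputs and outputs

We first show that the range of a scalar Gaussian system robustly contains a long segment.

LEMMA 4.1 Let $m=p=1$ and fix $\delta\in(0,1)$. Except with probability $\exp(-T^c)$, every analytic function $f$ on $\operatorname{Re}s>0$ with $|f-F_0|\leqslant1$ takes every value in $[0,(1-\delta)\sqrt L]$.

*Proof.* Let $R=(1-\delta/2)\sqrt L$, and let $(b_k)$ be real with $\sum b_k^2=1$. For a frequency $t$, put

$$\xi=\sum b_kZ_ke^{-ikt/T},\qquad h(s)=\sum a_kb_ke^{-ks/T}.$$

Then $F_0(it+s)-\xi h(s)$ is independent of $\xi$. By Lemma 3.2 it is at most $\ell$ on $\Omega$ with probability at least $1/2$. Also $|h|\leqslant1$ on $\operatorname{Re}s\geqslant0$, and

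$$\mathbb P(|\xi-R|\leqslant1)\geqslant e^{-(R+1)^2}\geqslant T^{-1+3\delta/4-o(1)}.$$

Divide $\mathbb T$ into $\lfloor T^{1-\delta/2}\rfloor$ equal arcs $I$, with midpoints $t_I$. By (3.3) and Lemma 3.2, $|F_0-F_I|\leqslant1$ on $it_I+\Omega$ for every $I$, except with probability $\exp(-T^c)$. The events

$$|F_I(it_I+s)-Rh(s)|\leqslant\ell+2\quad\text{for all }s\in\Omega\text{ with }\operatorname{Re}s\geqslant0$$

are therefore each of probability at least $T^{-1+3\delta/4-o(1)}$. They are independent, so one occurs except with probability $\exp(-T^{\delta/4-o(1)})$. For that arc, $f(it_I+s)/R=h(s)+o(1)$ locally uniformly in $\operatorname{Re}s>0$. If $h$ tends to a nonconstant function $h_\infty$, Rouché's theorem shows that, for large $T$, $f/R$ takes every value in any fixed compact subset of the range of $h_\infty$.

We use this twice. For $b_k\propto a_k(k/T-\mu/2)$, the limit $h_\infty$ is positive at $0$ and negative for large real $s$. Its range thus contains an interval $[0,c_1]$. For $b_k=a_k$, the limit is $K_\infty$, whose range contains $(0,1)$ and hence $[c_1,(1-\delta)/(1-\delta/2)]$. □

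COROLLARY 4.2 For a Gaussian system with $m+p\leqslant L^2$ and fixed $\delta\in(0,1)$, w.h.p. $g_{uv}(\varepsilon)>0$ for all $u,v$ and all $\varepsilon$ with $\varepsilon^{-1}\leqslant(1-\delta)\sqrt L$.

*Proof.* Take $T^{-1}$-nets of the two unit spheres, giving $\exp(O(L^3))$ pairs $(u',v')$. Each $v'^*F_0u'$ is a copy of the scalar series, so w.h.p. Lemma 4.1 applies to all of them. By (3.2), every $v^*Fu$ is within 1 of one of them. □

THEOREM 4.3 Consider a Gaussian system with memory $T$, where $m$ and $p$ may depend on $T$ in any way, and fix $\delta>0$. Under Assumption 2.1, w.h.p. every limit of HEC satisfies

$$\varepsilon_\star\leqslant\tilde\varepsilon\leqslant(3+\delta)\,\varepsilon_\star .$$

If $(m+p)/\log T$ tends to $0$ or to $\infty$, then 3 may be replaced by 1.

*Proof.* Fix a small $\delta'>0$. Each $F_0(it)$ has the law of $Z_1$. Concentration on a grid of spacing $1/L$, followed by (3.2), shows that w.h.p.

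$$\big|\,\|F(it)\|-\chi\,\big|\leqslant\sqrt L+\delta'(\chi+\sqrt L)\quad\text{for all }t .$$

This bounds $\|G\|_\infty$ from above. By Lemma 2.4 it also bounds $\tilde\varepsilon^{-1}$ from below. If $m+p\leqslant L^2$, Corollary 4.2 gives in addition $\tilde\varepsilon^{-1}\geqslant(1-\delta')\sqrt L$, while otherwise $\chi\geqslant2\sqrt L$. In both cases

$$\|G\|_\infty\leqslant(1+\delta')(\chi+\sqrt L),\qquad \tilde\varepsilon^{-1}\geqslant\max(\sqrt L,\chi-\sqrt L)-\delta'(\chi+\sqrt L).$$

The maximum is at least $(\chi+\sqrt L)/3$. It is $(1-o(1))(\chi+\sqrt L)$ if $\chi/\sqrt L$ tends to $0$ or to $\infty$. □

## 5. The limits of hybrid expansion–contraction

From now on $m$ and $p$ are fixed. Put

$$d=2(m+p)-3,\qquad \nu=\frac{2\sqrt{\pi\beta}}{(m-1)!\,(p-1)!}\,L^{d/2}.$$

THEOREM 5.1 For a Gaussian system with memory $T$ and fixed $m,p$, the following hold.

1. W.h.p., every function $g_{uv}$ has exactly one root and is positive to the right of it. Every exposed peak is a fixed point of HEC, and under Assumption 2.1 every limit of HEC is an exposed peak.
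2. W.h.p. there are at least $cT$ peaks of height at most $c'$, but the number of exposed peaks is
$$(1+o_{\mathbb P}(1))\,\nu/\mu. \tag{5.1}$$
3. For each real $x$,
$$\mathbb P\big(\|G\|_\infty^2\leqslant L+\log\nu+x\big)\to\exp(-e^{-x}). \tag{5.2}$$
Both $\varepsilon_\sharp^{-2}$ and the squared height of the lowest exposed peak equal
$$L-\log\log L-\log\frac{d}{2\mu}+o_{\mathbb P}(1). \tag{5.3}$$

In particular,

$$\frac{\varepsilon_\sharp}{\varepsilon_\star}-1=\Big(\frac d4+o_{\mathbb P}(1)\Big)\frac{\log\log T}{\log T},$$

and the worst fixed point of HEC has the same asymptotic relative error.

For comparison, concentration shows that $T^\alpha$ frequencies chosen in advance, with $0<\alpha<1$, find w.h.p. at most $(\sqrt\alpha+o(1))\|G\|_\infty$.

### 5.1 *Reduction to independent paraboloids*

A *direction* is a matrix $P=vu^*$ with unit $u,v$. Directions form a compact manifold $\mathcal M$ of real dimension $d$, and uniformly distributed $u,v$ induce its uniform distribution. Write $\langle X,P\rangle=v^*Xu$ and $f_P=\langle F,P\rangle$. For two directions with $\langle\hat P,P\rangle=\gamma e^{i\psi}$, where $\gamma\geqslant0$ and $|\psi|\leqslant\pi$, define

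$$Q(\hat P,P)=L\,\big(1-\gamma^2+\beta\psi^2/\mu^2\big).$$

Since $\|\hat P-P\|_F^2=2-2\gamma\cos\psi$, we have $Q\asymp L\|\hat P-P\|_F^2$. Also, $\sqrt{1-\gamma^2}$ is the distance from $P$ to the line $\mathbb C\hat P$. Hence $\sqrt Q$ is $O(\sqrt L)$-Lipschitz in each argument where $\gamma\geqslant1/2$.

Let $y(t)=\|F(it)\|^2$, and call $t$ *high* if $y(t)\geqslant L-\ell$. The direction of a peak $\hat t$ is the $\hat P$ with $\langle F(i\hat t),\hat P\rangle=\|F(i\hat t)\|$. Divide $\mathbb T$ into $J=\lfloor\sqrt T\rfloor$ equal *blocks* $I_1,\dots,I_J$.

LEMMA 5.2 There are independent, identically distributed pairs $(y_j,P_j)$, $1\leqslant j\leqslant J$, with $P_j$ uniform on $\mathcal M$ and independent of $y_j$, such that

$$J\,\mathbb P(y_1>L+x)=(1+o(1))\,\nu e^{-x}\quad\text{uniformly for }|x|\leqslant\ell/2. \tag{5.4}$$

Moreover, w.h.p. $\max y\leqslant L+2\ell^2$ and the following hold, with uniform error terms.

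(a) The high points form disjoint arcs, each inside a block and at most one per block. On each arc the largest singular value is simple, and $y$ has exactly one stationary point, which is a peak.

(b) If $y_j\geqslant L-2\ell/3$, or if $I_j$ contains a peak with $y\geqslant L-2\ell/3$, then $I_j$ contains a high peak whose squared height and direction are within $T^{-c}$ of $y_j$ and $P_j$.

(c) If $f_P(it)=r\geqslant\sqrt{L-\ell}$, then $\operatorname{Re}f_P'(it)<0$, and $f_P$ takes every value in $[(1-\delta_0)r,r)$ in $\operatorname{Re}s>0$. Here $\delta_0>0$ is a constant.

(d) Let a high peak have squared height $\hat y$ and direction $\hat P$. If $f_P(it)=r\geqslant\sqrt{L-\ell}$ for some $t$ in its arc, then
$$r^2=\hat y-Q(\hat P,P)+o(1).$$
Such a $t$ exists whenever $\hat y-Q(\hat P,P)\geqslant L-\ell/2$.

(e) There are at least $cT$ peaks of height at most $c'$.

The proof is given in Section 6.

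### 5.2 *Proof of Theorem 5.1*

*Step 1: the norm.* Formula (5.2) follows from (5.4), independence and (b). In particular, w.h.p. $\max_jy_j\leqslant L+d\log L$. We work on this event whenever we pass between the pairs $(y_j,P_j)$ and the system.

*Step 2: covering one direction.* Fix $P$ and let $Q_1=Q(P_1,P)$. Its angle $\psi$ is uniform and independent of $\gamma$. Further, $\gamma^2=(1-X)(1-X')$, where $X,X'$ are independent with distribution functions $x^{m-1}$ and $x^{p-1}$ on $[0,1]$. Laplace's method gives

$$\mathbb E\,e^{-Q_1}\sim\frac{(m-1)!\,(p-1)!}{L^{m+p-2}}\cdot\frac{\mu}{2\sqrt{\pi\beta L}}=\frac\mu\nu .$$

Put $\Lambda=(\log L)^2$. Say that $j$ *covers $P$ at level $x$* if $Q(P_j,P)\leqslant\Lambda$ and $y_j-Q(P_j,P)>L+x$. On the event of Step 1, the first condition follows from the second when $x\geqslant-\Lambda/2$. The probability $\omega(x)$ that $j$ covers $P$ at level $x$ does not depend on $P$. Conditioning on $Q_1$ and using (5.4) and $\nu e^{-\Lambda}\to0$, we get

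$$J\omega(x)=(1+o(1))\,\mu e^{-x}\quad\text{uniformly for }|x|\leqslant\Lambda. \tag{5.5}$$

*Step 3: covering all directions.* Define $x_0$ by $\mu e^{-x_0}=\frac d2\log L$, so that (5.3) reads $L+x_0+o_{\mathbb P}(1)$. Fix $\delta>0$. By (5.5), a given direction is not covered at level $x_0-\delta$ with probability at most $L^{-e^\delta d/2+o(1)}$. A net in $\mathcal M$ of mesh $1/(\sqrt L\log L)$ has $L^{d/2+o(1)}$ points, so w.h.p. all of them are covered. The values of $Q$ involved are $O(\log L)$. They therefore change by $o(1)$ when a net point is replaced by a direction within one mesh width of it.

Let $r(P)$ be the largest positive value taken by $f_P$ in $\operatorname{Re}s\geqslant0$. By (b) and (d), w.h.p. it exists and

$$r(P)^2\geqslant L+x_0-2\delta\quad\text{for every }P. \tag{5.6}$$

By the open mapping theorem, $r(P)$ is attained on the imaginary axis. Part (c) shows that $f_P$ takes every value in $[(1-\delta_0)r(P),r(P))$ in $\operatorname{Re}s>0$. Since $r(P)=(1+o(1))\sqrt L$, Corollary 4.2, applied with $\delta_0/2$, supplies all smaller positive values. So $1/r(P)$ is the only root of $g_{uv}$, the function is positive beyond it, and $\varepsilon_\sharp^{-1}=\inf_Pr(P)$.

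By Lemma 2.4 and (5.6), a limit of HEC lies at a high point. By (a) it is stationary, hence a peak, and this peak is exposed. Conversely, an exposed peak is high by (5.6). For its direction $P$, stationarity makes $f_P'$ real at the peak and (c) makes it negative. Thus (2.1) holds with $|\lambda|=1$. This proves part 1.

*Step 4: counting.* A peak of height $R$ and direction $\hat P$ is exposed exactly when $r(\hat P)=R$. A larger value of $r(\hat P)$ can only come from the arc of another peak. By (b) and (d), a peak in block $j$ with $y_j\geqslant L-3\log\log L$ therefore has two properties:

- it is exposed if no $i\neq j$ covers $P_j$ at level $y_j-L-\delta$;
- it is not exposed if some $i\neq j$ covers $P_j$ at level $y_j-L+\delta$.

For $\zeta=\pm\delta$ and an interval $U\subset U_0:=(-2\log\log L,\,2d\log L]$, let $N=N_\zeta(U)$ count the $j$ such that $y_j-L\in U$ and no $i\neq j$ covers $P_j$ at level $y_j-L+\zeta$. With $\omega_j=\omega(y_j-L+\zeta)$,

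$$\mathbb EN=J\,\mathbb E\big[\mathbf 1_{y_1-L\in U}(1-\omega_1)^{J-1}\big].$$

To bound the second moment, condition on the first two pairs. If $\|P_1-P_2\|_F>c'\sqrt{\Lambda/L}$, no index can cover both directions. Both are then counted with probability at most

$$(1-\omega_1-\omega_2)^{J-2}\leqslant(1+o(1))(1-\omega_1)^{J-1}(1-\omega_2)^{J-1}.$$

For closer directions we use the bound $(1-\omega_1)^{J-2}$. By (5.4), the expected number of $i\neq1$ with $y_i-L\in U$ and $P_i$ this close to $P_1$ is

$$O\big(\nu(\log L)^2(\Lambda/L)^{d/2}\big)=O\big((\log L)^{d+2}\big).$$

Consequently

$$\mathbb EN^2\leqslant(1+o(1))(\mathbb EN)^2+O\big((\log L)^{d+2}\big)\,\mathbb EN,$$

and $N/\mathbb EN\to1$ in probability whenever $\mathbb EN\geqslant L^c$.

First take $U=U_0$. Split it into intervals of small fixed length, apply (5.4) and (5.5), and let that length tend to zero. This gives

$$\mathbb EN_\zeta(U_0)\sim\nu\int_{\mathbb R}e^{-x}\exp(-\mu e^{-x-\zeta})\,dx=e^\zeta\,\nu/\mu .$$

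By (5.6) and Step 1, every exposed peak has $y_j-L\in U_0$. The number of exposed peaks is thus between $N_{-\delta}(U_0)$ and $N_\delta(U_0)$. As $\delta$ is arbitrary, (5.1) follows, and (e) completes part 2.

Next take $U=(x_0+2\delta,x_0+3\delta]$ and $\zeta=-\delta$. Then

$$\mathbb EN\geqslant c\,\nu\exp\big(-(1+o(1))\mu e^{-x_0-\delta}\big)=L^{(1-e^{-\delta})d/2-o(1)} .$$

So w.h.p. some exposed peak has squared height at most $L+x_0+4\delta$. Together with (5.6), this proves (5.3). The last assertion follows from (5.2), (5.3) and $\log\nu\sim\frac d2\log L$. □

### 5.3 *Random starting directions*

COROLLARY 5.3 In the setting of Theorem 5.1 and under Assumption 2.1, draw $k$ uniform directions independently of one another and of the system. Contract along each, and run HEC from the direction with the smallest root. If $k/(\log T)^{d/2}\to\infty$, then w.h.p. HEC converges to $\varepsilon_\star$ exactly.

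*Proof.* Fix $\kappa>0$. By (5.4), the two largest $y_j$ differ by more than $\kappa$ with probability tending to $e^{-\kappa}$. Let $\hat P$ be the direction of the highest peak. The directions with $Q(\hat P,P)\leqslant\kappa/2$ have measure at least $c_\kappa L^{-d/2}$, so w.h.p. one is drawn. On the gap event, (b) and (d) show that its $r(P)$ exceeds the height of every other peak. The limit of HEC is a peak of height at least $r(P)$, so it is the highest. Now let $\kappa\to0$. □

## 6. The shape and frequency of high peaks

We now prove Lemma 5.2. Put $\eta=\ell/\sqrt L$. The *core* of a block is obtained by removing an arc of length $T^{1/4}$ from each end.

Let $y_j$ be the maximum of $\|F_{I_j}(it)\|^2$ over the core, first attained at $t_j$. Let $P_j$ be the direction of the leading singular vectors there, chosen uniformly in case of a tie. The pairs $(y_j,P_j)$ are independent and identically distributed. Multiplying $W$ on the left and right by fixed unitary matrices preserves its law and the value $y_j$, and acts transitively on $P_j$. Hence $P_j$ is uniform and independent of $y_j$.

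### 6.1 *A good event*

Call $t$ *nearly high* if $\|F_0(it)\|^2\geqslant L-2\ell$. We claim that the following hold on an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\leqslant e^{-c\ell^2}$.

- (G1) $\|F_0(it)\|^2\leqslant L+\ell^2$ for all $t$.
- (G2) At each nearly high $t$, all singular values but the largest are $O(\ell)$, and $F_0(it+s)-K(s)F_0(it)=O(\ell)$ on $\Omega$.
- (G3) Every nearly high point lies in a core, and no two are at a distance in $[L,T^{2/3}]$.
- (G4) $\|F_0(it)-F_{I_j}(it)\|\leqslant T^{-1/10}$ on the core of each $I_j$.

Property (G4) follows from (3.3) and Lemma 3.2. For the others, (3.2) lets us pass to a grid of spacing $1/L$, on which $L-2\ell$ is replaced by $L-3\ell$. Since $\|Z_1\|_F^2$ has a gamma distribution,

$$\mathbb P\big(\|F_0(it)\|^2\geqslant L-3\ell\big)\leqslant T^{-1}e^{4\ell}. \tag{6.1}$$

The same tail shows that, at a given grid point, each of the following has probability at most $T^{-1}e^{-c\ell^2}$: the event $\|F_0(it)\|^2>L+\ell^2/2$, and the event in (6.1) together with a second singular value above $\ell$. The function $F_0(it+s)-K(s)F_0(it)$ is independent of $F_0(it)$, and by Lemma 3.2 it is $O(\ell)$ on $\Omega$ except with probability $O(L^2e^{-\ell^2})$. Summing over the $O(TL)$ grid points proves (G1) and (G2).

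If $t,t'$ are at distance at least $L/2$, the joint covariance of $F_0(it)$ and $F_0(it')$ has norm $1+O(1/L)$. The gamma tail then gives

$$\mathbb P\big(\|F_0(it)\|^2\geqslant L-3\ell,\ \|F_0(it')\|^2\geqslant L-3\ell\big)\leqslant T^{-2}e^{7\ell}. \tag{6.2}$$

There are $T^{3/4+o(1)}$ grid points in or next to the removed arcs, and $T^{5/3+o(1)}$ relevant pairs. So (6.1) and (6.2) prove (G3).

### 6.2 *Local shape*

We work on $\mathcal G$ and on the event in Definition 3.1. The arguments apply equally to $F=F_0$ on $\mathcal G$ alone. At a high point $t$, with $R^2=y(t)=L+O(\ell^2)$, we have

$$F(it+s)=K(s)(R\hat P+Y)+E(s),\qquad E(0)=0,\qquad \|Y\|+\sup_\Omega\|E\|=O(\ell). \tag{6.3}$$

Here $R\hat P$ is the leading term in the singular value decomposition of $F(it)$, and $Y$ is the remainder. By Cauchy's estimate, $E'$ and $E''$ are also $O(\ell)$ on $|s|\leqslant1/4$.

*Proof of (a).* If $t+\tau$ is also high and $|\tau|\leqslant L$, then (6.3) gives $1-|K(i\tau)|=O(\eta)$. By (3.1), $\tau=O(\sqrt\eta)$. The squared norm is a smooth function near the nonzero rank-one matrices. Thus, on a fixed neighbourhood of $\tau=0$,

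$$y(t+\tau)/L=|K(i\tau)|^2+O(\eta)\quad\text{in the }C^2\text{ norm},$$

and the leading direction is $O(1)$-Lipschitz in $\tau$. In particular,

$$y''(t+\tau)=-2\beta L\,(1+o(1))\qquad\text{for }\tau=O(\sqrt\eta). \tag{6.4}$$

The high points within distance $L$ of $t$ therefore form one arc with exactly one stationary point, a maximum. By (G1) and (6.4), the arc has length $O(\eta)$. Property (G3) gives the rest.

*Proof of (b).* By (G4), $y(t)$ and $\|F_{I_j}(it)\|^2$ differ by $O(\sqrt L\,T^{-1/10})$ on the core. So under either hypothesis $t_j$ is high, and both $y_j$ and $y(t_j)$ are within $O(\sqrt L\,T^{-1/10})$ of the peak value. By (6.4), $t_j$ is within $T^{-c}$ of the peak. The Lipschitz property and (G4) give the claim for the directions.

*Proof of (c).* The point $t$ is high. By (6.3), $f_P(it+s)/r=K(s)+O(\eta)$ near $s=0$, and this function equals 1 at $s=0$. Its derivative lies within $\mu/2$ of $-\mu$ on a disc of fixed radius. It therefore has an inverse $S(w)$ on a disc $|w-1|\leqslant\delta_0$ of fixed radius, with $S(1)=0$ and $\operatorname{Re}S'<0$. Hence $\operatorname{Re}S(w)>0$ for $1-\delta_0\leqslant w<1$.

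*Proof of (d).* Use (6.3) at the peak $\hat t$, so that $R^2=\hat y$, and write $\langle\hat P,P\rangle=\gamma e^{i\psi}$. With $\hat P=\hat v\hat u^*$, we have $Y\hat u=0$ and $\hat v^*Y=0$. Therefore

$$|\langle Y,P\rangle|\leqslant\|Y\|\sqrt{1-|v^*\hat v|^2}\sqrt{1-|u^*\hat u|^2}\leqslant\|Y\|(1-\gamma).$$

Suppose first that

$$\tau=O(\eta),\qquad\psi=O(\eta),\qquad1-\gamma=O(\eta^2). \tag{6.5}$$

Then $\|P-\hat P\|_F=O(\eta)$. Stationarity at $\hat t$ says that $\langle iE'(0),\hat P\rangle=ib$ for a real number $b=O(\ell)$. Hence $\langle E(i\tau),P\rangle=ib\tau+O(\ell\eta^2)$, and (6.3) and (3.1) give

$$\log\frac{f_P(i\hat t+i\tau)}R=\log\gamma-\frac{\beta\tau^2}2+i\Big(\psi-\mu\tau+\frac{b\tau}R\Big)+O(\eta^3). \tag{6.6}$$

If the value of $f_P$ is a positive number $r$, the imaginary part shows that $\tau=\psi/\mu+O(\eta^2)$. The real part then gives

$$r^2=\hat y-Q(\hat P,P)+O(L\eta^3),\qquad L\eta^3=L^{-1/5}.$$

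Now suppose that $f_P(i\hat t+i\tau)=r\geqslant\sqrt{L-\ell}$ at a point of the arc. Then $\tau=O(\eta)$ and $R-r=O(\ell\eta)$, while (6.3) gives

$$r\leqslant R\gamma+O(\ell)(1-\gamma)+O(\ell\eta).$$

So $1-\gamma=O(\eta^2)$. Thus $r/R=K(i\tau)\gamma e^{i\psi}+O(\eta^2)$, which forces $\psi=O(\eta)$. This verifies (6.5) and proves the first claim.

Conversely, if $\hat y-Q\geqslant L-\ell/2$, then $Q=O(\ell^2)$, so $\psi$ and $\gamma$ satisfy (6.5). The imaginary part of (6.6) changes sign on an interval $|\tau|\leqslant c'\eta$. At a zero, $f_P$ has a positive value $r$ with $r^2\geqslant L-\ell/2-o(1)$. That point is high and so lies in the arc.

### 6.3 *The tail formula*

We prove (5.4), taking $F=F_0$. Let $k_0=\min(m,p)$. The ordered squared singular values of $Z_1$ have joint density (James, 1964)

$$\prod_{j=1}^{k_0}\frac{x_j^{|m-p|}e^{-x_j}}{(m-j)!\,(p-j)!}\ \prod_{i<j}(x_i-x_j)^2 .$$

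Integrating out all but the largest, by dominated convergence, shows that $\|Z_1\|^2$ has density

$$q(x)\sim\frac{x^{m+p-2}e^{-x}}{(m-1)!\,(p-1)!}\qquad(x\to\infty).$$

For $|x|\leqslant\ell/2+1$, we count peaks through the Abel integral

$$S_x=\frac{\sqrt{\beta L}}\pi\int_{\{t:\,y(t)>L+x\}}\frac{dt}{\sqrt{y(t)-L-x}} .$$

By Fubini's theorem,

$$\mathbb ES_x=2T\sqrt{\beta L}\int_0^\infty w^{-1/2}q(L+x+w)\,dw=(1+o(1))\,\nu e^{-x}.$$

On $\mathcal G$, (6.4) gives $y'^2=(4+o(1))\beta L(\hat y-y)$ on each side of a high peak. A peak with $\hat y>L+x$ therefore contributes

$$\frac{1+o(1)}\pi\int_{L+x}^{\hat y}\frac{dy}{\sqrt{(\hat y-y)(y-L-x)}}=1+o(1)$$

to $S_x$. So on $\mathcal G$ the number $n_x$ of these peaks is $(1+o(1))S_x$.

To discard $\mathcal G^c$, let $H$ be the length of the set of high points. By (6.1) and (6.2), $\mathbb EH^2\leqslant e^{O(\ell)}$. The expected integral of $(y-L-x)^{-3/4}$ over $\{y>L+x\}$ is also at most $e^{O(\ell)}$. Hölder's inequality, followed by Cauchy–Schwarz, gives

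$$\mathbb E[S_x\mathbf 1_{\mathcal G^c}]\leqslant e^{O(\ell)}\big(\mathbb E[H\mathbf 1_{\mathcal G^c}]\big)^{1/3}\leqslant e^{O(\ell)-c\ell^2}.$$

This is negligible, so $\mathbb E[n_x\mathbf 1_{\mathcal G}]=(1+o(1))\nu e^{-x}$.

Finally, let $n'_x=\#\{j:y_j>L+x\}$. By (b), on $\mathcal G$ it lies between $n_{x+T^{-c}}$ and $n_{x-T^{-c}}$. As it is binomial, $\mathbb E[n'_x\mathbf 1_{\mathcal G^c}]\leqslant(1+\mathbb En'_x)\,\mathbb P(\mathcal G^c)^{1/2}$. Since $\mathbb En'_x=J\,\mathbb P(y_1>L+x)$, this proves (5.4).

### 6.4 *Low peaks*

It remains to prove (e). Choose a constant $b$ with $|K(ib)|,|K(2ib)|\leqslant1/4$. The joint covariance of $F_0(it-ib)$, $F_0(it)$ and $F_0(it+ib)$ then has its spectrum in $[1/2,3/2]$. With Lemma 3.2, this shows that with probability at least $c$,

$$\|F_0(it)\|>4,\qquad\|F_0(it\pm ib)\|<1,\qquad\max_{|\tau|\leqslant b}\|F_0(it+i\tau)\|\leqslant c' .$$

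Pack each core, in the same way, with intervals $(t-b,t+b)$. By (G4), the corresponding event for $F_{I_j}$, with thresholds $3$, $2$ and $c'+1$, has probability at least $c/2$. The numbers of successes in different blocks are independent, are $O(\sqrt T)$, and have mean at least $c\sqrt T$. By Chebyshev's inequality there are w.h.p. at least $cT$ successes. By (G4) again, each produces a peak of $\|F\|$ of bounded height inside its interval. This completes the proof of Lemma 5.2. □

## 7. Large systems with a dense random state matrix

PROPOSITION 7.1 Fix $m,p$ and let $n\geqslant T^8$. Let $X\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times p}$ and $\hat C\in\mathbb C^{m\times n}$ have independent centred complex Gaussian entries, of variances $1/n$, $1/n$ and $1$, respectively. Then the system with

$$A=e^{-1/T}X,\qquad C=(1-e^{-2/T})^{1/2}\hat C$$

is Gaussian with memory $T$, with $\phi(x)=e^{-x}$. In particular, $\mu\to1/2$ and $\beta\to1/4$.

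*Proof.* We have $CA^{k-1}B=a_k\hat CX^{k-1}B$. Let $N=\lceil T\log^2n\rceil$ and run the block Arnoldi process. Thus $V_1$ is the polar factor of $B$, $\Pi_k$ projects onto the columns of $V_1,\dots,V_k$, and $V_{k+1}$ is the polar factor of $(I-\Pi_k)XV_k$.

Conditionally on the earlier steps, $XV_k$ has independent Gaussian entries of variance $1/n$. By Gaussian concentration, except with probability $O(Ne^{-cN})$,

$$\|B-V_1\|=O(\sqrt{N/n}),\qquad\|XV_k-V_{k+1}\|=O(\sqrt{N/n})\quad(k\leqslant N).$$

The shift $S=\sum_{k\leqslant N}V_{k+1}V_k^*$ has norm 1, and $\|(X-S)\Pi_N\|=O(N/\sqrt n)$. The errors $E_k=X^{k-1}B-V_k$ have their columns in the range of $\Pi_k$ and satisfy

$$E_{k+1}=SE_k+(X-S)(V_k+E_k).$$

Hence $\|E_k\|=O(N^2/\sqrt n)$ for $k\leqslant N+1$.

Apply the same argument with each coordinate vector in place of $B$. A union bound shows that w.h.p. all columns of $X^k$, $k\leqslant N$, have norm at most 2. Therefore, for every $k$,

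$$\|X^k\|\leqslant(2\sqrt n)^{1+k/N}\leqslant2\sqrt n\,e^{k/(4T)},$$

and so $\rho(A)\leqslant e^{-3/(4T)}$.

Since $\hat C$ is independent of $X$ and $B$, the matrices $Z_k=\hat CV_k$, $k\leqslant N$, are independent standard Gaussians. Choose the later $Z_k$ independently. W.h.p. $\|\hat CE_k\|\leqslant\|E_k\|\log n$ for all $k\leqslant N$, and $\|\hat C\|\,\|B\|=O(\sqrt n)$.

On $|\lambda|\geqslant e^{-1/(2T)}$, the first $N$ terms of $G-G_0$ thus contribute $O(T^{5/2}n^{-1/2}\log^5n)$. The remaining terms contribute $O(nTe^{-(\log n)^2/4})$ w.h.p., where Markov's inequality is used for the tail of $G_0$. Both quantities are $o(T^{-1})$ because $n\geqslant T^8$. □

With one input and one output, such a system therefore has $(2+o_{\mathbb P}(1))\sqrt{\pi\log T}$ exposed peaks, however large $n$ is.

## 8. Conclusion

The contraction phase of HEC was designed to prevent breakdown, but it also selects among peaks. On complex Gaussian discrete-time systems with long memory and a fixed number of inputs and outputs, it leaves only polylogarithmically many candidates, all asymptotically optimal, and we have determined their number and their worst height. The results are asymptotic and the relative error decays slowly, so they identify a mechanism but do not predict the number of correct digits on a given problem. We have not treated real data or nonzero feedthrough, and we do not claim that the constant 3 in Theorem 4.3 is sharp.
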